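# Convergence without Time-scale Separation in Cocoercive Finite-state Mean Field Games: Concave Imitation of Randomized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evolutionary model of Pedroso, Agazzi, Heemels, and Salazar, players move through a finite state space and occasionally revise their policies. Their stability guarantees for non-strict mixed stationary Nash equilibria (MSNE) require revisions to be much slower than state transitions. We remove this requirement for a memoryless imitative protocol in which players may hold randomized policies and compare a concave function of their excess payoffs. Consider one class of players, unichain state dynamics, and rewards that are cocoercive, as in congestion games, or strongly stable in steady state. At all decision and revision rates, the population converges in total variation to a single MSNE from every *rich* initial condition. Any initial condition becomes rich after an arbitrarily small perturbation. The result extends to several classes if the curvature is below a bound independent of the rates. For one class in a game that is merely stable, time averages approach the equilibrium set. If either randomization or concavity is dropped, convergence can fail in a three-state congestion game.

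## I. Introduction

Pedroso, Agazzi, Heemels, and Salazar [1], [2] model a large population in which each player controls her own Markov chain and from time to time replaces her policy. The joint distribution $\mu$ of states $s$ and policies $u$ obeys the master equation

$$\dot\mu(s,du)=R_{\rm d}\sum_{s'}Q^u(s,s')\mu(s',du)+\int\mu(s,dv)\rho(v,du)-\mu(s,du)\int\rho(u,dv).\tag{1}$$

Here $R_{\rm d}$ is the decision rate, $Q^u$ is the generator of the chain under $u$, and $\rho(u,dv)$ is the rate of switching from $u$ to $v$. In [1], [2], evolution runs over deterministic policies, and the solution concept is the MSNE.

Strict MSNE are locally asymptotically stable at all rates [2, Theorem 2]. Under congestion, however, equilibria typically split the population among several policies, and for those [2] needs slow revisions. Its global results for concave potential games and stable games [2, Corollaries 4 and 5] bring trajectories into a neighborhood of the MSNE set, which shrinks as the revision rate tends to zero. The difficulty is that a player who switches keeps her old state, so rewards respond to revisions with a lag.

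A designer rarely knows how fast players revise, so the natural question is whether evolution can reach a MSNE at any speed. We show that it can. We admit randomized policies in (1) and use the *concave imitation* protocol

$$\rho(u,dv)=R_{\rm r}\,\big[f(\hat F_v)-f(\hat F_u)\big]_+\,x(dv).\tag{2}$$

Here $x$ is the current policy distribution, $\hat F_u$ is the payoff of $u$ minus the population average, and $f$ is increasing and concave. A revising player meets a random peer and may copy her if her policy pays more.

> Fast revisions can make rewards oscillate. Under a concave $f$, oscillations favor randomized policies, whose payoffs fluctuate less. As these spread, payoff differences shrink and imitation slows down. The population produces the time-scale separation by itself.

Section II shows that randomization and concavity are both needed. Section III quantifies the slowdown, Section IV proves global convergence, and Section V shows in an example which equilibrium is selected.

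Delays are known to destabilize mixed evolutionarily stable states under the replicator dynamics [3]. Passivity methods [4], [5] handle payoff dynamics that satisfy a dissipation inequality, which we do not assume. For ergodic mean field games with diffusive states, real-time learning is known to converge from initial conditions near equilibrium [6]. In monotone potential games it is known to converge up to an error of the order of the square root of the learning rate [7].

Several ingredients come from earlier work. For linear $f$, (2) is pairwise proportional imitation [8], and nonlinear versions are studied in [9], [10]. That payoff fluctuations reduce strategic diversity and favor individual randomization was observed in [11], [12]. Our volume and log-determinant estimates adapt arguments from online learning [13], [14]. Bounding a state lag by the amount of policy change is standard in online Markov decision processes [15]. The new step is to close the feedback loop with these estimates and to localize them on the face of optimal policies, which turns logarithmic regret into convergence of the trajectory.

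### A. Preliminaries

There is one class of players, except in Section IV-C. The state set $\mathcal S$ and the action sets are finite, and $\phi(s'|s,a)$ is the transition kernel. Let $\Delta\subset\mathbb R^d$ be the simplex of state-action distributions, and let $r(m)\in\mathbb R^d$ be the vector of single-stage rewards at $m\in\Delta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm. The following assumption, also made in [2], holds throughout.

**Assumption 1.** The map $r$ is Lipschitz, with constant $L_r$, and every deterministic policy induces exactly one recurrent class.

Let $\mathcal U$ be the set of all stationary randomized policies and $\mathcal U_D$ the set of deterministic ones. Set $Q^u(s,s')=\sum_a\phi(s|s',a)u(a|s')-\mathbf 1_{s=s'}$. Let $\eta^u$ be the stationary distribution of $u$, and set $w^u(s,a)=\eta^u(s)u(a|s)$. Define the polytope

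$$W=\Big\{w\in\Delta:\ \sum_a w(s,a)=\sum_{s',a'}\phi(s|s',a')w(s',a')\ \ \forall s\Big\}.$$

A population state is a probability measure $\mu$ on $\mathcal S\times\mathcal U$, with policy marginal $x$. Define

$$m(s,a)=\int u(a|s)\mu(s,du),\qquad y=\int w^u x(du),\qquad z(s,du)=\mu(s,du)-\eta^u(s)x(du).$$

Thus $m$ is the actual state-action distribution, $y$ is its steady-state value, and $z$ is the lag. Note that $|m-y|\le\|z\|$. Payoffs, excess payoffs, and the payoff variance are

$$F_u=\langle w^u,r(m)\rangle,\qquad \hat F_u=\langle w^u-y,r(m)\rangle,\qquad \sigma^2=\int\hat F_u^2\,x(du).$$

The state $\mu$ is a MSNE if $z=0$ and $x$-almost every policy maximizes $F$. Equivalently, $z=0$ and $y$ belongs to

$$E=\{y\in W:\langle w-y,r(y)\rangle\le0\ \ \forall w\in W\},$$

which is compact and, by Kakutani's theorem, nonempty.

**Lemma 1.**

1. Each $\eta^u$ is unique. There are $M,\lambda>0$ such that $|e^{tQ^u}\zeta|_1\le Me^{-\lambda t}|\zeta|_1$ for all $u\in\mathcal U$, all $t\ge0$, and all $\zeta$ with zero sum.
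2. The map $u\mapsto w^u$ is Lipschitz from $\mathcal U$ onto $W$.
3. If $\operatorname{supp}v\subseteq\operatorname{supp}u$, then $w^u\pm h(w^v-w^u)\in W$ for small $h>0$. In particular, every vertex of $W$ comes from a deterministic policy.
4. For $f\in C^2(\mathbb R)$, (1)–(2) has a unique global solution from every population state, and it is Lipschitz in time.

*Proof.* See Appendix A. ∎

By item 3, randomized policies add no equilibrium outcomes. With or without them, $E$ is the set of state-action distributions of MSNE.

Imitation cannot create an absent policy, so a condition on the initial distribution is unavoidable. The next definition plays the role of the interior initial conditions in [2].

**Definition 1.** Let $c,q>0$. A policy distribution $x_0$ is *$(c,q)$-rich down to scale $\varepsilon_0$* if, for all $u\in\mathcal U$ and $\varepsilon\in[\varepsilon_0,1]$,

$$x_0\{v:\ |v-u|_\infty\le\varepsilon,\ \operatorname{supp}v\subseteq\operatorname{supp}u\}\ge c\,\varepsilon^q .$$

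It is *rich* if, for some $c,q$, this holds for all $\varepsilon\in(0,1]$. △

**Example 1.** Let $\mathcal U_k$ be the set of policies whose probabilities are multiples of $2^{-k}$, so that $|\mathcal U_k|\le2^{(k+1)d}$. Any policy can be rounded into $\mathcal U_k$ with error at most $2^{-k}$ without enlarging its support. Choosing $2^{-k}\le\varepsilon<2^{1-k}$ shows that $\bar x=\sum_{k\ge0}2^{-k-1}\mathrm{Unif}(\mathcal U_k)$ is rich, with $c=4^{-d-1}$ and $q=d+1$. Hence $(1-h)x+h\bar x$ is rich for every $x$ and every $h\in(0,1]$. Truncating the sum at $k=n$ and normalizing gives a finitely supported distribution that is $(c,q)$-rich down to scale $2^{-n}$. △

## II. Failure of Convergence without Randomization or Concavity

The *resource timing game* has states $0$, N, and L. In state $0$, a player chooses N (now) or L (later) and moves to the state of that name. From there, her only action returns her to $0$. Choosing N uses one unit of a resource immediately, and the action in state L uses two units. Let $\omega\in\mathbb R^4$ be this usage vector, and let

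$$r(m)=P\big(\langle\omega,m\rangle-\tfrac34\big)\,\omega,$$

where $P$ is smooth, $P'<0$, and $P(0)=0$. This is a congestion game with a concave potential.

Identify a policy with its probability $u\in[0,1]$ of choosing L. Its stationary usage is $(1+u)/2$. Hence the MSNE are the states with $z=0$ and $\int u\,dx=1/2$.

**Theorem 1.** *Fix $R_{\rm d}>0$.*

1. *Consider any Lipschitz protocol $\rho(F,x)$ on two policies whose net flow at the even split points strictly to the better policy whenever payoffs differ. There are a function $P$ with $|P|<2$ and a nonempty open set of initial conditions on $\mathcal S\times\mathcal U_D$ whose trajectories stay bounded away from the MSNE.*
2. *Consider (2) with $f(a)=a$, any $R_{\rm r}>0$, and any rich $x_0$. There are a function $P$ with $|P|<2$ and an initial condition with marginal $x_0$ whose trajectory stays bounded away from the set of MSNE.*

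*Proof.* See Appendix B. ∎

Item 1 covers the imitative, excess payoff, and pairwise comparison protocols used in [2]. On deterministic policies, none of them converges in all congestion games, however small its fixed revision rate.

## III. Emergent Time-scale Separation

**Definition 2.** Protocol (2) is a *concave imitation protocol* if $f\in C^2(\mathbb R)$, $f'>0$, and $f''<0$. We normalize $f(0)=0$ and $f'(0)=1$, absorbing the scale into $R_{\rm r}$. △

An example is $f(a)=(1-e^{-\gamma a})/\gamma$ for any $\gamma>0$. Along a trajectory, write $r_t=r(m_t)$ and $g_t(w)=\langle w-y_t,r_t\rangle$. Summing (1) over states gives $\dot x(du)=R_{\rm r}\big(f(\hat F_u)-\int f(\hat F)\,dx\big)x(du)$. Therefore

$$x_t(du)=\frac{e^{L_t(w^u)}}{Z_t}\,x_0(du),\qquad L_t(w)=R_{\rm r}\int_0^tf(g_\tau(w))\,d\tau.\tag{3}$$

Excess payoffs have mean zero, so Jensen's inequality gives

$$\tfrac{d}{dt}\log Z_t=R_{\rm r}\!\int f(\hat F)\,dx_t\le0,\qquad\log Z_t\le0.\tag{4}$$

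The next result needs no monotonicity of the rewards.

**Theorem 2.** *Consider a concave imitation protocol, any $R_{\rm d},R_{\rm r}>0$, and a rich $x_0$. There is $C$ such that, for all $T\ge0$,*

$$\int_0^T\big(\sigma_t^2+\|z_t\|^2\big)dt\le C\log^2(2+T),\qquad\max_WL_T\le C\log(2+T).\tag{5}$$

*Proof.* See Appendix C. ∎

> In [2], the lag is kept small by assuming that $R_{\rm r}/R_{\rm d}$ is small. Under concave imitation from a rich initial condition, its mean square over $[0,T]$ is $O(\log^2T/T)$ at every value of this ratio.

## IV. Global Convergence to MSNE

### A. Cocoercive and Strongly Stable Games

**Assumption 2.** For some $\alpha_0>0$, one of the following holds.

- (a) *Cocoercive rewards:* $\langle m-m',r(m)-r(m')\rangle\le-\alpha_0|r(m)-r(m')|^2$ for all $m,m'\in\Delta$.
- (b) *Strong stability in steady state:* $\langle y-y',r(y)-r(y')\rangle\le-\alpha_0|y-y'|^2$ for all $y,y'\in W$.

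Condition (a) holds if $r=\nabla U$ with $U$ concave and $C^2$ on $\mathbb R^d_{\ge0}$. Indeed, $r(m)-r(m')=-A(m-m')$ with $A$ symmetric positive semidefinite and of bounded norm, and $|Ah|^2\le\lambda_{\max}(A)\,h^\top Ah$. This includes congestion games with nonincreasing $C^1$ resource rewards and the medium access game of [2].

No potential is needed, however. Condition (a) also holds for $r(m)=r^0+\Omega^\top P(\Omega m)$, where $\Omega$ is any usage matrix and $-P$ is Lipschitz and strongly monotone. Under (a), $E$ may be a continuum.

**Lemma 2.** *Under Assumption 2, there are $\alpha,\beta>0$ such that, for all $y,y^\star\in W$ and $m\in\Delta$,*

$$\langle y^\star-y,r(m)-r(y^\star)\rangle\ge\alpha|r(m)-r(y^\star)|^2-\beta|m-y|^2.\tag{6}$$

*Proof.* Let $\delta=r(m)-r(y^\star)$. Under (a), the left side is at least $\alpha_0|\delta|^2-|m-y||\delta|$. Under (b), it is at least $\alpha_0|y-y^\star|^2-L_r|y-y^\star||m-y|$, and $|\delta|^2\le2L_r^2(|y-y^\star|^2+|m-y|^2)$. Young's inequality concludes both cases. ∎

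The following is the main result.

**Theorem 3.** *Let Assumption 2 hold. Consider any concave imitation protocol and any $R_{\rm d},R_{\rm r}>0$. If $x_0$ is rich, then $\mu_t$ converges in total variation to a MSNE $\mu_\infty$, and*

$$\int_0^\infty\big(|r(m_t)-r(m_\infty)|^2+\sigma_t^2+\|z_t\|^2\big)dt<\infty.\tag{7}$$

*Furthermore, for all $c,q>0$ there is $\varepsilon_0>0$, depending also on the game, $f$, and the rates, such that the same holds whenever $x_0$ is $(c,q)$-rich down to scale $\varepsilon_0$.*

*Proof.* See Appendix D. ∎

> One protocol and one initial policy distribution serve for all rates and all games on the given states and actions that satisfy Assumptions 1 and 2. Nothing is tuned to the mixing time or to the strength of congestion. The initial states are arbitrary, and all but an arbitrarily small fraction of the players may start with deterministic policies.

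By Example 1 and the last statement of the theorem, finitely many randomized policies suffice for a given game and given rates. In that case, (1) is a finite-dimensional ODE as in [2].

### B. Stable Games

The steady-state game is stable, in the sense of [2, Corollary 5], if and only if $\langle y-y',r(y)-r(y')\rangle\le0$ on $W$. Under this weaker hypothesis we obtain convergence on average.

**Theorem 4.** *Let the steady-state game be stable. Consider a concave imitation protocol, any $R_{\rm d},R_{\rm r}>0$, and a rich $x_0$. Then*

$$\operatorname{dist}\Big(\frac1T\int_0^Tm_t\,dt,\ E\Big)\to0\quad\text{as }T\to\infty.$$

*If, in addition, some $y^\star\in E$ satisfies $\langle y^\star-y,r(y)\rangle>0$ for all $y\in W\setminus E$, then $\frac1T\int_0^T\operatorname{dist}(m_t,E)\,dt\to0$.*

*Proof.* See Appendix E. ∎

The additional condition holds if the stability inequality is strict for $y\ne y'$, or if the steady-state game has a concave potential.

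**Remark 1.** Theorems 2–4 persist if payoffs are computed from $r_t=r(m_{t-\tau_0})$ for any fixed delay $\tau_0$, with $m_t=m_0$ for $t<0$. Indeed, $|\dot y_t|\le C\sigma_t$, so for $t\ge\tau_0$,
$$|m_{t-\tau_0}-y_t|\le\|z_{t-\tau_0}\|+C\int_{t-\tau_0}^t\sigma_\tau\,d\tau .$$
The Lipschitz function $\|z_t\|+|m_{t-\tau_0}-y_t|$ therefore satisfies Lemma 3 below, and it can replace $\|z_t\|$ in the proofs. With a single state, this covers static games with delayed payoffs, where large delays destabilize the replicator dynamics [3]. △

### C. Several Classes

Let each of finitely many classes $i$ have mass $\nu^i>0$ and its own states, actions, kernel, rates, and function $f^i$. Players imitate within their class. Normalize each $\mu^i$ to unit mass, and let the rewards $r^i$ depend on all classes. Read Assumption 2 and Lemma 2 in the inner product $\sum_i\nu^i\langle\cdot,\cdot\rangle$. Set $\bar a=\sqrt2\max_{i,m}|r^i(m)|$, which bounds all excess payoffs.

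**Theorem 5.** *Let Assumption 2 hold, and let every class use a concave imitation protocol with*

$$|(f^i)''|\le\min\{1/\bar a,\ \alpha/4\}\quad\text{on }[-\bar a,\bar a].$$

*If every $x_0^i$ is rich, then $\mu_t$ converges in total variation to a MSNE, for all positive decision and revision rates.*

*Proof.* See Appendix F. ∎

The bound does not involve the rates. The exponential example of Section III satisfies it for all small $\gamma>0$.

## V. Resource Timing Game: Selection of Randomized Policies

In [1], the MSNE replaces the behavioral stationary equilibrium, in which all players use one randomized policy, because the latter lacks an evolutionary interpretation. In the game of Section II, the behavioral equilibrium is $u=1/2$. Fast concave imitation selects it.

**Proposition 1.** *Consider the resource timing game under a concave imitation protocol. Suppose that $x_0$ is rich, $\mu_0(0,du)=x_0(du)/2$, and $m_0\notin E$. Then*

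$$\int\big(u-\tfrac12\big)^2x_\infty(du)\le\frac{4R_{\rm d}}{R_{\rm r}|P'(0)|}.$$

*Proof.* See Appendix G. ∎

The limiting share of deterministic policies is thus at most $16R_{\rm d}/(R_{\rm r}|P'(0)|)$, however close to one it was initially. As $R_{\rm r}/R_{\rm d}\to\infty$, the limit $x_\infty$ converges weakly to the behavioral equilibrium.

The bound is the variance at which the linearized dynamics lose stability. A MSNE with larger variance can be unstable, which is why Theorem 3 asserts convergence and not Lyapunov stability.

## VI. Conclusion

On deterministic policies, each standard revision protocol fails to converge in some congestion game. With randomized policies, concave imitation converges from rich initial conditions at every speed in all single-class games that satisfy Assumptions 1 and 2. For several classes, a curvature bound independent of the rates suffices. For design, this suggests making lotteries over actions available to the players, since they leave the equilibrium outcomes unchanged and can stabilize the dynamics.

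Our results concern the mean field model. We have not proved pointwise convergence in games that are merely stable, nor removed the curvature bound for several classes.

## Appendix

Let $\bar r=\max_\Delta|r|$ and $\bar a=\sqrt2\,\bar r$. For a concave imitation protocol, fix positive constants with $a_1\le f'\le a_2$ and $b_1\le-f''\le b_2$ on $[-\bar a,\bar a]$. For $a$ in this interval and $A,B\ge0$, considering each sign of $a$ shows that

$$a\ge A-B\implies f(a)\ge a_1A-a_2B.\tag{8}$$

In Appendices C–E, time is scaled so that $R_{\rm r}=1$. Constants $C$ may change from line to line. They depend on the game, $f$, the rates, $c$, $q$, and the vector $p$ introduced below, but not on $t$ or $\varepsilon_0$, and not otherwise on $\mu_0$.

### A. Proof of Lemma 1

*Item 1.* If $u$ had two disjoint nonempty closed sets of states, so would any deterministic policy supported within $\operatorname{supp}u$. Hence $u$ has one recurrent class. A recurrent state is reachable from every state, so $e^{Q^u}$ has a positive row, and its Dobrushin contraction coefficient is less than one. This coefficient is continuous on the compact set $\mathcal U$, which gives $M$ and $\lambda$.

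*Item 2.* From $Q^v(\eta^u-\eta^v)=(Q^v-Q^u)\eta^u$ and item 1, we get $|\eta^u-\eta^v|_1\le(M/\lambda)|(Q^v-Q^u)\eta^u|_1$. Given $w\in W$, let $u$ agree with the conditional action distributions of $w$ wherever these are defined. The state marginal of $w$ is stationary for $u$, so $w=w^u$.

*Item 3.* The recurrent class of $u$ is closed under $v$, so it contains that of $v$. Thus $\operatorname{supp}w^v\subseteq\operatorname{supp}w^u$. For small $h$, the vectors $w^u\pm h(w^v-w^u)$ are then nonnegative, and they satisfy the linear equations defining $W$. If $w^u$ is a vertex, this forces $w^v=w^u$, and $v$ can be chosen deterministic.

*Item 4.* The vector field $\mathcal V$ of (1)–(2) is bounded and Lipschitz on probability measures in total variation. Total jump rates are bounded by some $R$, so $\mathcal T(\mu)=\mu+\mathcal V(\mu)/R$ maps probability measures to probability measures. Picard iteration for the equivalent equation $\mu_t=e^{-Rt}\mu_0+\int_0^tRe^{-R(t-\tau)}\mathcal T(\mu_\tau)\,d\tau$ proves the claim. ∎

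### B. Proof of Theorem 1

Let $\zeta=\mu(0,\cdot)-x/2$. State transitions contribute $-2R_{\rm d}\zeta$ to $\dot\zeta$. Revisions act on $\mu(0,\cdot)$ and on $x$ through the same Markov generator. Hence $\|\zeta\|$ is nonincreasing. Define

$$\xi=\int u\,dx-\tfrac12,\qquad\chi=2\mu({\rm L},\mathcal U)-\tfrac12,\qquad e=\chi-\xi/2 .$$

All three vanish at every MSNE. Suppose first that $\zeta=0$. Then $\langle\omega,m\rangle-3/4=e$ and $F_u=P(e)(1+u)/2$. Since revisions do not change states, $\dot\chi=R_{\rm d}(\xi-\chi)$, that is,

$$\dot\chi=R_{\rm d}(\chi-2e),\qquad\dot e=R_{\rm d}(\chi-2e)-\dot\xi/2.\tag{9}$$

In both cases of the theorem, $\dot\xi=V(\xi,P(e))$ for a continuous function $V$ that does not depend on $P$ and satisfies $V(0,1)>0>V(0,-1)$. In item 1, this follows from the hypothesis. In item 2, (3) shows that $x_t\propto e^{\vartheta u}x_0$ for a scalar $\vartheta$. Richness gives $x_0$ atoms at $0$ and $1$, so $\vartheta\mapsto\xi$ is an increasing homeomorphism onto $(-\frac12,\frac12)$. The variance of $u$ is thus a positive continuous function of $\xi$, and $\dot\xi=R_{\rm r}\operatorname{Var}(u)P(e)/2$.

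Choose $h\in(0,1/16)$ such that $\pm V(\xi,\pm1)>10R_{\rm d}h$ for $|\xi|\le8h$. Let $P(e)=-\frac4\pi\arctan(e/h)$, so that $P(\pm h)=\mp1$. On the box $\{|e|\le h,\ |\chi|\le3h\}$ we have $|\xi|\le8h$, and (9) gives:

- on the sides $\chi=\pm3h$, $\ \pm\dot\chi\ge R_{\rm d}h>0$;
- on the sides $e=\pm h$, $\ \pm\dot e>-5R_{\rm d}h+5R_{\rm d}h=0$.

The field points strictly outward on the boundary, so a trajectory that starts outside the box never enters it.

For item 2, place half of the users of each policy in state $0$ and half in state L. Then $\zeta=0$ and $\chi=1/2>3h$. For item 1, a nonzero $\zeta$ changes $\dot\chi$ and the load by $O(\|\zeta\|)$. The strict inequalities therefore persist when $\|\zeta_0\|$ is small, which gives an open set of initial conditions. ∎

### C. Proof of Theorem 2

We first bound the lag by the payoff variance.

**Lemma 3.** $\int_0^T\|z_t\|^2dt\le C\big(1+\int_0^T\sigma_t^2dt\big)$.

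*Proof.* The total switching rate $J=\iint\rho(u,dv)x(du)$ is at most $a_2\sigma$. Since $Q^u\eta^u=0$, we have $\dot z=R_{\rm d}Q^uz+\Gamma$, where $\Gamma$ is the revision part of (1) minus $\eta^u\dot x$. Both $z$ and $\Gamma$ sum to zero over states, and $\|\Gamma\|\le4J$. Applying Lemma 1(1) policy by policy yields

$$\|z_t\|\le2Me^{-\lambda R_{\rm d}t}+4Ma_2\int_0^te^{-\lambda R_{\rm d}(t-\tau)}\sigma_\tau\,d\tau .$$

Young's convolution inequality concludes the proof. ∎

Next we bound the variance by the deviation of past rewards from a reference vector $p\in\mathbb R^d$. Let $W_p$ be the face of $W$ on which $\langle\cdot,p\rangle$ is maximal, and let $w^\flat$ be the point of $W_p$ closest to $w$. There is $\kappa_0>0$ with

$$\langle w^\flat-w,p\rangle\ge\kappa_0|w-w^\flat|\qquad\forall w\in W.\tag{10}$$

To see this, write $w$ as a convex combination of vertices, with total weight $h$ outside $W_p$. The left side is at least a fixed positive multiple of $h$, while $|w-w^\flat|\le\sqrt2h$. Define

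$$\delta_t=r_t-p,\qquad\Lambda_t=\int_0^t|\delta_\tau|^2d\tau,\qquad\ell_t=\log(2+\Lambda_t),\qquad H_t=I+\int_0^t\delta_\tau\delta_\tau^\top d\tau,$$

and set $\kappa=a_1\kappa_0/2$ and $\theta=(\kappa/a_2)^2$.

Let $x_0$ be $(c,q)$-rich down to scale $\varepsilon_0$. Call a time $t$ *admissible* if both of the following hold:

- $1+\Lambda_t\le\varepsilon_0^{-2}$;
- either $p=0$, or $t\ge1$ and $\Lambda_t\le\theta t$.

**Lemma 4.** *At every admissible time,*

$$L_t(w)-\log Z_t\le C\ell_t-\kappa t\,|w-w^\flat|\qquad\forall w\in W,\tag{11}$$

$$\sigma_t^2\le C\ell_t\,\frac{d}{dt}\log\det H_t+\frac{C\ell_t^2}{(1+t)^2}.\tag{12}$$

*Consequently, $\int_{T'}^T\sigma_t^2dt\le C\ell_T^2$ whenever all times in $[T',T]$ are admissible.*

*Proof.* Let $\hat w$ maximize $L_t$ on $W_p$. Put $K=L_t(\hat w)-\log Z_t$ and $D(w)=L_t(\hat w)-L_t(w)$.

First, we show that $K\le C\ell_t$. Write $\hat w=w^u$ and take $\varepsilon=(1+\Lambda_t)^{-1/2}\ge\varepsilon_0$. For $v$ in the set of Definition 1, the vector $k=w^v-\hat w$ satisfies $|k|\le C\varepsilon$. By Lemma 1(3), $\hat w\pm hk\in W$ for small $h$. Since $\hat w\in W_p$, it follows that $\langle k,p\rangle=0$, so both points lie in $W_p$. Hence the derivative of $L_t$ at $\hat w$ along $k$ vanishes. Taylor's formula gives

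$$D(w^v)\le\frac{b_2}2\int_0^t\langle k,\delta_\tau\rangle^2d\tau\le C\varepsilon^2\Lambda_t\le C .$$

Therefore $Z_t\ge c\,\varepsilon^qe^{L_t(\hat w)-C}$, and $K\le C\ell_t$.

Second, we bound $D$ from below. For $p\ne0$, the mean value theorem, (10), and the Cauchy–Schwarz inequality give

$$L_t(w^\flat)-L_t(w)\ge\big(a_1\kappa_0t-a_2\sqrt{t\Lambda_t}\big)|w-w^\flat|\ge\kappa t\,|w-w^\flat| .$$

For $p=0$, the resulting inequality is trivial because $w^\flat=w$. Within $W_p$, we use the optimality of $\hat w$, the bound $f''\le-b_1$, and $\langle w^\flat-\hat w,p\rangle=0$. Altogether,

$$D(w)\ge\kappa t\,|w-w^\flat|+\frac{b_1}2\int_0^t\langle w^\flat-\hat w,\delta_\tau\rangle^2d\tau.\tag{13}$$

Since $L_t-\log Z_t=K-D$, this proves (11).

Third, we bound the variance. Let $\mathbb E$ denote expectation over $w=w^u$ with $u\sim x_t$. The density of $x_t$ with respect to $x_0$ is $e^{K-D}$, so $x_t\{D>K+a\}\le e^{-a}$ for $a\ge0$. As $D\ge0$, we get $\mathbb ED\le C\ell_t$ and $\mathbb ED^2\le C\ell_t^2$. Now

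$$\sigma_t^2\le\mathbb E\langle w-\hat w,r_t\rangle^2\le2\bar r^2\,\mathbb E|w-w^\flat|^2+2\,\mathbb E\langle w^\flat-\hat w,\delta_t\rangle^2 .$$

The first term is zero if $p=0$. Otherwise $t\ge1$, and by (13) it is at most $C\ell_t^2/t^2$. For the second term, let $k=w^\flat-\hat w$. Using $|k|^2\le2$ and (13),

$$\langle k,\delta_t\rangle^2\le(k^\top H_tk)(\delta_t^\top H_t^{-1}\delta_t)\le\Big(2+\frac{2D(w)}{b_1}\Big)\frac d{dt}\log\det H_t .$$

This proves (12). The last claim follows because $\ell_t$ is nondecreasing and $0\le\log\det H_t\le d\,\ell_t$. ∎

Now take $p=0$, so that $\Lambda_t\le\bar r^2t$. Lemmas 3 and 4, together with (4), give (5) for every $T$ with

$$1+\bar r^2T\le\varepsilon_0^{-2}.\tag{14}$$

The constant does not depend on $\varepsilon_0$. If $x_0$ is rich, then $\varepsilon_0$ can be taken arbitrarily small, which proves Theorem 2. ∎

### D. Proof of Theorem 3

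It suffices to prove the last statement of the theorem. Fix $y^\star\in E$ and use the notation of Appendix C with $p=r(y^\star)$, so that $y^\star\in W_p$. By Lemma 2,

$$g_t(y^\star)=\langle y^\star-y_t,p\rangle+\langle y^\star-y_t,\delta_t\rangle\ge\alpha|\delta_t|^2-\beta\|z_t\|^2 .$$

By (8),

$$f(g_t(y^\star))\ge a_1\alpha|\delta_t|^2-a_2\beta\|z_t\|^2.\tag{15}$$

Integrating and applying Lemma 3 yields

$$a_1\alpha\Lambda_T\le L_T(y^\star)+C\Big(1+\int_0^T\sigma_t^2dt\Big).\tag{16}$$

*Step 1: $\Lambda_t$ is bounded.* By (5) and (16), $\Lambda_T\le C_1\log^2(2+T)$ for all $T$ satisfying (14). Choose $t_0\ge1$ such that $C_1\log^2(2+t)\le\theta t$ for all $t\ge t_0$.

Suppose that all times in $[t_0,T]$ are admissible. Lemma 4 and (4) give $L_T(y^\star)\le C\ell_T$ and $\int_0^T\sigma_t^2dt\le\bar a^2t_0+C\ell_T^2$. Then (16) becomes

$$\Lambda_T\le C_2\log^2(2+\Lambda_T).$$

This forces $\Lambda_T\le B$ for a constant $B$ that does not depend on $T$ or $\varepsilon_0$. Set

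$$t_1=\max\{t_0,(B+1)/\theta\},\qquad\varepsilon_0=\big(1+(\bar r^2+\theta)t_1\big)^{-1/2}.$$

Every $t\in[t_0,t_1]$ satisfies (14). Hence $\Lambda_t\le\theta t\le\theta t_1$, and $t$ is admissible. Let $T^\star\ge t_1$ be the supremum of the $T$ for which all times in $[t_0,T]$ are admissible. If $T^\star$ were finite, then $\Lambda_{T^\star}\le B<\theta t_1$, and by continuity slightly later times would also be admissible. Thus $T^\star=\infty$ and $\Lambda_\infty\le B$.

By Lemmas 3 and 4, $\sigma_t$ and $\|z_t\|$ are square integrable. The functions $|\delta_t|$ and $\|z_t\|$ are square integrable and Lipschitz, so both tend to zero.

*Step 2: a subsequence converges in relative entropy.* Let $\psi_t=L_t-\log Z_t$. By (11), $\psi_t$ is uniformly bounded above for $t\ge t_0$, and it tends to $-\infty$ at each point outside $W_p$.

For $w\in W_p$ we have $g_\tau(w)=g_\tau(y^\star)+\langle w-y^\star,\delta_\tau\rangle$. Expanding $f$ to first order about $g_\tau(y^\star)$ leaves a remainder of size at most $b_2|\delta_\tau|^2$, which is integrable. Hence $\psi_t=A_t+N_t$ on $W_p$, where $A_t$ is affine and $N_t$ converges uniformly to a bounded function. In particular, $A_t$ is bounded above.

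Choose $t_n\to\infty$ such that $A_{t_n}$ converges in $[-\infty,\infty)$ at each vertex of $W_p$. Let $W'$ be the convex hull of the vertices with a finite limit. On $W'$, $\psi_{t_n}$ converges uniformly to a bounded function $\psi_\infty$. A point of $W_p\setminus W'$ is a convex combination with positive weight on one of the other vertices, so $\psi_{t_n}\to-\infty$ there. By dominated convergence, $x_{t_n}$ converges in total variation to the probability measure

$$x_\infty(du)=\mathbf 1_{W'}(w^u)\,e^{\psi_\infty(w^u)}x_0(du).$$

Moreover, the relative entropy $\mathrm{KL}(x_\infty\|x_t)=\int(\psi_\infty-\psi_t)(w^u)\,x_\infty(du)$ tends to zero along $t_n$.

Let $y_\infty=\int w^u\,dx_\infty\in W_p$. Since $z_t\to0$ and $\delta_t\to0$, we have $r(y_\infty)=p$. Hence $y_\infty\in E$, and (15) also holds with $y_\infty$ in place of $y^\star$.

*Step 3: the whole trajectory converges.* For $w\in W_p$, $g_t(w)-g_t(y_\infty)=\langle w-y_\infty,\delta_t\rangle$, which has mean zero under $x_\infty$. By (4), Taylor's formula, and (15),

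$$\begin{aligned}\frac d{dt}\mathrm{KL}(x_\infty\|x_t)&\le-\int f(g_t(w^u))\,x_\infty(du)\\&\le-f(g_t(y_\infty))+b_2|\delta_t|^2\le a_2\beta\|z_t\|^2+b_2|\delta_t|^2 .\end{aligned}$$

The right side is integrable. Integrating from $t_n$ and letting $n\to\infty$ shows that $\mathrm{KL}(x_\infty\|x_t)\to0$. Pinsker's inequality gives $\|x_t-x_\infty\|\to0$. Since $z_t\to0$, $\mu_t$ converges to $\mu_\infty(s,du)=\eta^u(s)x_\infty(du)$, which is a MSNE. Finally, $r(m_\infty)=p$, so (7) follows from Step 1. ∎

### E. Proof of Theorem 4

Fix $y^\star\in E$. Let $T\ge2$ and $\epsilon_T=T^{-1/2}\log T<1$. Put

$$A_t=\langle y^\star-y_t,r(y_t)\rangle,\qquad B_t=\sqrt2L_r\|z_t\| .$$

Stability gives $A_t\ge0$, and $|g_t(y^\star)-A_t|\le B_t$. By (5) and the Cauchy–Schwarz inequality, the averages of $\|z_t\|$ and $B_t$ over $[0,T]$ are $O(\epsilon_T)$. By (8),
$$a_1\int_0^TA_t\,dt\le L_T(y^\star)+a_2\int_0^TB_t\,dt .$$
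Hence the averages of $A_t$ and $|g_t(y^\star)|$ are also $O(\epsilon_T)$.

Under the additional condition, compactness shows that $A_t$ is bounded away from zero whenever $y_t$ is outside a given neighborhood of $E$. This proves the second claim.

For the first claim, let $w\in W$, $h=\sqrt{\epsilon_T}$, and $w_h=(1-h)y^\star+hw$. Since $g_t$ is affine,

$$f(g_t(w_h))\ge f(hg_t(w))-a_2|g_t(y^\star)|\ge hg_t(w)-Ch^2-a_2|g_t(y^\star)| .$$

As $L_T(w_h)\le C\log(2+T)$, the average of $g_t(w)$ is at most $C\sqrt{\epsilon_T}$. Stability also gives

$$\langle w-y_t,r(w)\rangle\le\langle w-y_t,r(y_t)\rangle\le g_t(w)+B_t .$$

Thus every limit point $\bar y$ of the averages of $y_t$ satisfies $\langle w-\bar y,r(w)\rangle\le0$ for all $w\in W$. Following Minty's argument, replace $w$ by $\bar y+a(w-\bar y)$, divide by $a$, and let $a\downarrow0$. This gives $\bar y\in E$. The averages of $m_t$ and $y_t$ differ by $O(\epsilon_T)$, which concludes the proof. ∎

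### F. Proof of Theorem 5

Lemmas 3 and 4 use only that the reward signal is bounded and continuous. They therefore apply to each class separately, as do (3)–(5). It remains to replace (15).

Let $b=\min\{1/\bar a,\alpha/4\}$ and $y^\star\in E$. Write $g^i_t(y^{\star i})=k^i+e^i$, where

$$k^i=\langle y^{\star i}-y_t^i,r^i(y^\star)\rangle\in[0,\bar a],\qquad e^i=\langle y^{\star i}-y^i_t,\delta^i_t\rangle,\qquad|e^i|\le\sqrt2\,|\delta_t^i| .$$

Since $f^i(a)\ge a-ba^2/2$ and $bk^i\le1$,

$$f^i(k^i+e^i)\ge k^i+e^i-b(k^i)^2-b(e^i)^2\ge e^i-2b|\delta^i_t|^2 .$$

Summing with weights $\nu^i$ and using (6) gives

$$\sum_i\nu^if^i\big(g_t^i(y^{\star i})\big)\ge\frac\alpha2\sum_i\nu^i|\delta^i_t|^2-\beta\sum_i\nu^i\|z^i_t\|^2 .$$

Use this inequality in place of (15) in Appendix D. Replace $L_T(y^\star)$ and the relative entropy by their sums over classes with weights $\nu^i/R_{\rm r}^i$. Replace $\Lambda_t$ by $\sum_i\Lambda^i_t$, which dominates each $\Lambda_t^i$, and take the smallest $\theta$ among the classes. Steps 1–3 then apply, with a common subsequence in Step 2. ∎

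### G. Proof of Proposition 1

Use the coordinates of Appendix B. Here $\zeta\equiv0$, and $m_0\notin E$ means that $(\chi,e)\ne0$ initially. By Theorem 3, $(\chi,e)\to0$, and $x_t$ converges to a distribution $x_\infty$ with mean $1/2$. With $\bar u_t=\int u\,dx_t$,

$$\dot\xi=R_{\rm r}\int(u-\bar u_t)\,f\big(P(e)(u-\bar u_t)/2\big)\,x_t(du)=-k_te,$$

where $k_t$ is continuous and tends to $k=R_{\rm r}|P'(0)|\operatorname{Var}_{x_\infty}(u)/2$. Thus (9) is a linear time-varying system, and its solution never vanishes. Its matrix converges to

$$\begin{bmatrix}R_{\rm d}&-2R_{\rm d}\\R_{\rm d}&k/2-2R_{\rm d}\end{bmatrix},$$

which has trace $k/2-R_{\rm d}$ and determinant $kR_{\rm d}/2$. If $k>2R_{\rm d}$, both eigenvalues have positive real part. A positive definite quadratic form then increases along the solution for all large $t$, contradicting $(\chi,e)\to0$. Hence $k\le2R_{\rm d}$, which is the stated bound. ∎
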